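# On the Price of Well-Behavedness in Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-behaved evaluation function never needs to cut between successive examples of the same class. For a single split this restriction to *boundary points* is free, but for a whole tree it is known to exclude optimal solutions. We determine how much can be lost. Any tree with $s\ge2$ leaves is matched in accuracy by a tree with at most $\lfloor 3s/2\rfloor-1$ leaves that cuts only at boundary points. Matching its entropy or gini index takes at most $2s-2$ leaves. Both bounds are exact for every $s$, already with two attributes and two classes. Matching a tree of depth $h$ on $d$ attributes takes $m=\min(h,d)$ additional levels in the worst case, to within one level. If only $t<m$ additional levels are allowed, the accuracy that can be guaranteed on two-class data falls from $1$ to $1/2+\Theta(1/\log(2m/(t+1)))$. Thus, at equal depth, an unrestricted tree can be perfect while every tree that cuts at boundary points is barely better than guessing.

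## 1 Introduction

A decision tree handles a numerical attribute by comparing it with a threshold, and much of the work in learning the tree goes into choosing the thresholds. Fayyad and Irani [6] showed that the binary split of least average class entropy is found at a *boundary point*, a place where the class changes in the sorted sample. Elomaa and Rousu [3] called evaluation functions with this property *well-behaved* and showed that the class reaches beyond the convex functions, gain ratio being an example. They later developed the theory for multisplits [4] and reduced the set of candidate cuts further [5].

In [3] well-behavedness is also put forward as a requirement on any sensible evaluation function, on the ground that breaking up a sequence of examples of one class is needless. The supporting theorems, however, concern one split. A cut inside such a sequence may be just what the tests further down the tree require.

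This does happen. Some learners of optimal trees, e.g., [9], discard all thresholds other than boundary points in advance. Lin et al. [8, Theorem 3.1] call this *bucketization*, and give a two-attribute sample on which it lowers the optimal accuracy from 93.5% to 92.2%. They expect the loss to grow with the dimension. Hu, Chen, and Allen [7] collect boundary points recursively from subsamples. They find that this is safe at nodes whose children are leaves, but can exclude optimal trees when used higher up. These results show that a loss exists. To our knowledge, no bound on its size has been given.

This paper asks for the price of well-behavedness. How much larger, deeper, or less accurate than an unrestricted tree must the *best* tree that cuts at boundary points be? Section 2 sets up the definitions. Section 3 gives the exact price in leaves, and Section 4 gives the price in depth to within one level. Section 5 determines, up to a constant factor, the advantage over guessing that survives when the depth is limited. This confirms the expectation of Lin et al. in the worst case. The lower bounds hold however the attributes are selected and whatever lookahead or pruning is used.

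## 2 Trees that cut at boundary points

A sample $S$ is a finite multiset of points of $\mathbb R^d$, each with a class. A set of examples is *pure* if they all have the same class. Trees are binary. A test $x_A\le\theta$ sends an example to the *lower* child if it holds and to the *upper* child otherwise. The root is on level 1, and the depth of a tree is the largest number of tests on a path. A tree is *consistent* if it classifies all of $S$ correctly. A tree *dominates* $T$ if it is correct on every example on which $T$ is correct.

Fix $U\subseteq S$ and an attribute $A$. The examples of $U$ with a common value of $A$ form a *bin*. There is a boundary point between two successive bins unless their union is pure. The boundary points divide $U$ into *blocks*. If a test on $A$ divides a block of $U$, we call that block the *run* of the test in $U$. A run has at least two bins, and so it is pure.

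**Definition 1** A tree is *well-behaved* on $S$ if no test has a run in the set of examples that reach it. It is *bucketized* if no test has a run in $S$.

Top-down induction with a well-behaved evaluation function, with ties resolved in favor of boundary points, produces well-behaved trees. We permit idle tests, which send all examples the same way, since they can be deleted afterwards.

We state all theorems for well-behaved trees, but *they all hold for bucketized trees as well*. In the constructions one simply takes runs and blocks in $S$ throughout. The lower bounds use only the following property.

**Definition 2** A tree *respects* $S$ if no test separates two examples that reach it and lie in the same block of $S$ along the tested attribute.

Bucketized trees clearly respect $S$. So do well-behaved trees. If a test separates two such examples, then their block is pure, and it contains the two bins next to the threshold in the set reaching the test. Hence the test has a run in that set.

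Our constructions go through a given tree from the root down and use two operations at a node reached by $U$.

* To *shift* a test that has a run is to move the threshold to one end of the run, so that the whole run goes to one child.
* To *isolate* a pure block $R$ is to replace the test by two tests, one at each end of $R$. The block becomes a new leaf labeled with its class. The examples below $R$ go to the old lower subtree and those above $R$ to the old upper subtree.

The new tests have no runs. For the second test of an isolation, note that $R$ remains a block when everything on one side of it is removed.

## 3 Well-behaved trees need not be much larger

Isolating every run would double the number of tests. For classification error, isolation is needed only at a *fork*, a node whose children are both internal.

**Theorem 1** *A tree $T$ with $s\ge2$ leaves and depth $h$ is dominated by a well-behaved tree with at most $\lfloor3s/2\rfloor-1$ leaves and depth at most $2h-1$.*

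**Proof** Process $T$ from the root down, keeping the tests that have no run. At a fork, isolate the run. At any other node choose a child that is a leaf. If its label is the class of the run, shift the run to that leaf. Otherwise shift it to the other child.

An example whose route changes in one of these steps either goes to a leaf with the correct label or was misclassified before the step. Hence the final tree dominates $T$.

Let there be $b$ forks. The $s-1$ internal nodes of $T$ form a tree in which $b$ nodes have two children, and therefore $b+1$ nodes have none. Thus $2b+1\le s-1$, and the new tree has at most $s+b\le\lfloor3s/2\rfloor-1$ leaves. A path of $T$ has at most $h-1$ forks, which gives the bound on the depth. □

For the lower bounds we count tests that cannot be shared. A *pair* is two examples that differ in one attribute only. Its *gap* is the interval $[a,b)$, where $a<b$ are the two values. Two pairs along the same attribute are *twins* if their gaps are $[\theta-2,\theta+1)$ and $[\theta-1,\theta+2)$, and the values $\theta-1$ and $\theta+1$ belong to the same block of $S$.

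**Lemma 1** *Suppose that $S$ contains $N$ pairs, and that any two of them along the same attribute are twins or have disjoint gaps. A tree that respects $S$ and separates every one of the pairs has at least $N+1$ leaves.*

**Proof** A pair is separated at a node that both its members reach, by a threshold in its gap. A node serving two pairs would therefore serve twins. It would be reached by all four examples and have its threshold in $[\theta-1,\theta+1)$, contrary to Definition 2. So there are at least $N$ tests. □

**Theorem 2** *For every $s\ge2$ there is a sample with two attributes and two classes that has a consistent tree with $s$ leaves, but no consistent well-behaved tree with fewer than $\lfloor3s/2\rfloor-1$ leaves.*

**Proof** Let first $s=2r$. Cut the $(x,y)$-plane at $x=6j$, for $1\le j<r$, into strips numbered $1,\dots,r$. Cut strip $j$ at $y=j+\frac12$. Give the part above the cut the class $(-1)^j$ and the part below it the opposite class. This tree has $s$ leaves, and it assigns the classes of the sample.

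For each strip $j$ include the pair $(6j-3,j)$, $(6j-3,j+1)$. Next consider a cut $x=6j$. On one of the lines $y=0$ and $y=r+1$ the class changes from positive to negative across the cut. On that line include the pair with $x=6j-1$ and $x=6j+2$. On the other line the class changes from negative to positive, and there we include the pair with $x=6j-2$ and $x=6j+1$.

The bins $x=6j\pm1$ are successive and positive, so these two pairs are twins. We have $r+2(r-1)$ pairs, each with two different classes. By Lemma 1, $3r-1$ leaves are needed.

For $s=2r+1$, also cut strip 1 at $y=-\frac12$, reverse the class below that cut, and add the pair $(3,-1)$, $(3,0)$. Now $3r$ leaves are needed. □

Learners of optimal sparse trees minimize the error plus $\lambda$ times the number of leaves [8]. By Theorem 1, bucketization increases the optimum of this objective by a factor of at most $3/2$. Theorem 2 with a small $\lambda$ shows that the factor cannot be lowered.

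Boundary points were introduced for entropy, and for entropy the price is higher. An *impurity measure* is a continuous concave function $\varphi\ge0$ of the class distribution that vanishes on pure sets. Put $f(U)=|U|\varphi(U)$ and $f(\emptyset)=0$. The impurity of a tree is the sum of $f$ over its leaves. As a function of the class counts, $f$ is concave and homogeneous. Hence it is superadditive and, being non-negative, monotone. Entropy and the gini index are strictly concave impurity measures.

**Theorem 3** *For any impurity measure and any tree with $s\ge2$ leaves, some well-behaved tree with at most $2s-2$ leaves has no greater impurity. For every strictly concave impurity measure and every $s\ge2$, this many leaves are needed on some sample with two attributes and two classes.*

**Proof** At a node with two leaves we argue as Fayyad and Irani [6]. The impurity is concave in the number of examples of the run that go to the lower leaf, so one of the two shifts does not increase it. At the other internal nodes, of which there are at most $s-2$, we isolate the run. This creates a leaf of impurity zero and only removes examples from the other leaves. The upper bound follows.

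For the lower bound, write $f(a,b)$ for the value of $f$ on $a$ positive and $b$ negative examples. The function $\psi(a)=f(a,1)$ is non-negative and strictly concave on $[0,\infty)$. Hence its right derivative $\ell(a)$ is positive. Moreover, $\ell(a)\le\psi(a)/a\to0$ as $a\to\infty$, by the continuity of $\varphi$. We can therefore choose positive integers $a_1,\dots,a_s$ such that the numbers $\ell_k=\ell(a_k)$ are at most 1 and each term of the list
$$\dots,\ \ell_5,\ \ell_3,\ \ell_1,\ \ell_2,\ \ell_4,\ \dots$$
is at most $\delta=1/(6s)$ times the next. Then $\ell_j$ always lies between $\ell_{j+1}$ and $\ell_{j+2}$.

Let $T$ be the chain of tests $x_{A_j}\le10j$, for $1\le j<s$, where $A_j$ alternates between the two attributes. An example goes to leaf $j$ if test $j$ is the first that it satisfies, and to leaf $s$ if there is none.

Take indices $j<i\le s$ with $i\le j+2$. There are $2s-3$ choices. Consider the line on which the attribute other than $A_j$ equals $10i-5$. On this line the $A_j$-values $10j-2$ and $10j-1$ lie in leaf $j$, and the values $10j+1$ and $10j+2$ lie in leaf $i$. Place two clusters on the line, each concentrated at one point:

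* if $\ell_i>\ell_j$, a pure cluster at $10j-1$ and a mixed cluster at $10j+2$;
* if $\ell_i<\ell_j$, a mixed cluster at $10j-2$ and a pure cluster at $10j+1$.

A mixed cluster in leaf $k$ has $Na_k$ positive and $N$ negative examples. Its partner has $w_k=\lceil2/\ell_k\rceil$ positive examples, so that $2\le w_k\ell_k\le3$. The partner lies in a leaf $k'$ with $\ell_{k'}\le\delta\ell_k$. Two pairs with the same $j$ are of opposite types, and hence they are twins.

Let $B$ be the sum of $f$ over the mixed clusters. The mixed clusters within a leaf of $T$ have equal class distributions, so without the pure clusters $T$ would have impurity $B$. By concavity, each positive example added to leaf $k'$ adds at most $\ell_{k'}$. Hence the impurity of $T$ is at most $B+3\delta(2s-3)<B+1$.

Joining a mixed cluster with its own partner increases $f$ by
$$N\bigl(\psi(a_k+w_k/N)-\psi(a_k)\bigr),$$
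which tends to $w_k\ell_k\ge2$ as $N\to\infty$. Fix $N$ so that the increase is at least 1 for all $k$. No tree can divide a cluster. By superadditivity, a tree that leaves any two partners together has impurity at least $B+1$. A tree as good as $T$ must thus separate all $2s-3$ pairs, and Lemma 1 applies. □

A multisplit at boundary points can be carried out by binary tests without runs and with the same leaves. Hence multisplitting does not change the bounds of this section.

## 4 The price in depth depends on the number of attributes

Theorem 1 may nearly double the depth. With few attributes it is cheaper to misroute examples on the way down and to repair the damage at the end.

Given $T$, let $T^0$ be obtained by going from the root down and shifting every run to the lower child. Then $T^0$ is well-behaved and has the same nodes as $T$. Let $U_v$ be the set that reaches node $v$ in $T^0$, and let $R_v$ be the run shifted there, or $\emptyset$ if there is none. The examples of $R_v$ that reach $v$ and lie above the original threshold are *displaced* at $v$. An example that is never displaced follows its path in $T$.

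We say that a tree *secures* the interval $(a,b]$ if it sends to a pure leaf every example that is displaced in $T^0$ on one of the levels $a+1,\dots,b$.

**Lemma 2** *Let $T$ have depth at most $h$, and let $0\le a\le b\le h$.*

1. *Some well-behaved tree of depth at most $b+d$ secures $(0,b]$. For $b=h$ it can be chosen to dominate $T$.*
2. *Some well-behaved tree of depth at most $2b-a$ secures $(a,b]$.*

**Proof** (1) Keep the first $b$ levels of tests of $T^0$, and let $w$ be a leaf of the resulting tree. For an attribute $A$, consider the ancestors of $w$ that test $A$ and have $w$ in their lower subtree. Let $\theta_A$ be the least of their original thresholds, or $\infty$ if there are none.

An example at $w$ has been displaced above $w$ exactly when $x_A>\theta_A$ for some $A$. For a fixed $A$, all examples at $w$ with $x_A>\theta_A$ were displaced at the ancestor that defines $\theta_A$, so they have the same class. If there are any, they lie in a pure block with no example at $w$ above it, and one test isolates that block. Doing this for each attribute in turn takes at most $d$ tests. If $b=h$, the examples that remain are in their own leaf of $T$, whose label we keep.

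(2) Copy the first $a$ levels of $T^0$. On levels $a+1,\dots,b$ we maintain that the set $U$ reaching $v$ is contained in $U_v$.

If $U$ meets $R_v$, then $U\cap R_v$ is pure and consists of successive bins of $U$. Isolate the block of $U$ that contains it. The examples below this block lie below $R_v$, and those above it lie above $R_v$, so they go the same way as in $T^0$. If $U$ does not meet $R_v$, use the test of $T^0$, and isolate its run in $U$ if it has one. Stop after level $b$.

Each example follows its path in $T^0$ until it is isolated. An example displaced at a node $v$ on these levels is isolated at $v$ or earlier. The depth is at most $a+2(b-a)$. □

We need two tools for the lower bounds. Call a sample *four-valued* if all its values lie in $\{\pm1,\pm2\}$ and, for each attribute, the examples with values $\pm1$ form a pure set. For $\sigma=\pm1$, the *query* $(A,\sigma)$ is the test on $A$ with threshold $-3\sigma/2$. We regard it as answering the sign of $x_A$ when $|x_A|=2$, and $\sigma$ when $|x_A|=1$.

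A tree that respects a four-valued sample may be assumed to consist of queries. Indeed, a test with its threshold in $[-1,1)$ is not reached by both of the values $\pm1$, so the threshold can be moved to $-3/2$ or $3/2$ without changing the split. Any other test is idle or already equivalent to a query.

The second tool uses up depth without adding attributes. For a four-valued $S$, let $S^{(p)}$ consist of $2^p$ copies of $S$, where copy $j$ is translated by $10j$ in every coordinate. If $S$ has a consistent tree of depth $k$, then binary search for the copy gives $S^{(p)}$ one of depth $p+k$.

**Lemma 3** *Let $q\ge0$. A tree of depth at most $p+q$ that respects $S^{(p)}$ classifies copy $j$ in the same way as some tree of depth at most $q+e_j$ that respects this copy. Here the $e_j$ are non-negative integers with minimum $0$ and average at most $2$.*

**Proof** Say that a test belongs to copy $j$ if its threshold is in $[10j-2,10j+2)$. All other tests are idle on that copy, and we delete them. If the copy meets no test of its own, put $e_j=0$. Otherwise it arrives undivided at its first such test, after $D_j$ other tests, and we put $e_j=\max(0,p-D_j)$.

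These first tests are distinct nodes for distinct copies. Hence, for $e\ge1$, fewer than $2^{p-e+1}$ copies have $e_j\ge e$. Taking $e=1$ shows that some $e_j$ is 0, and summing over $e$ bounds the average by 2. □

The *parity sample* $P_k$ has $k$ attributes. For each $z\in\{\pm1\}^k$ with $\prod_jz_j=-1$ and each $i\le k$, it contains one copy of the negative example $2z$ and one positive *partner*, obtained from $2z$ by changing coordinate $i$ to $-z_i$.

This sample is four-valued. The class is the product of the signs, so there is a consistent tree of depth $k$. A tree of queries separates $2z$ from its $i$th partner exactly when the path of $2z$ contains the query $(i,-z_i)$. We then say that the path *catches* $i$.

**Theorem 4** *A tree of depth $h\ge1$ on $d$ attributes is dominated by a well-behaved tree of depth at most $h+\min(h-1,d)$. For all $h,d\ge1$, some two-class sample with $d$ attributes has a consistent tree of depth $h$, but no consistent well-behaved tree of depth less than $h+\min(h,d)-1$.*

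**Proof** The first claim follows from Theorem 1 and Lemma 2(1).

For the second, let $k=\min(h,d)$ and take a consistent tree of queries for $P_k$. We choose $z$ while walking down the tree. When a coordinate $i$ is first queried, by $(i,\sigma)$, set $z_i=\sigma$. The exception is the last undetermined coordinate, which is set so that the product is $-1$. If the walk ends earlier, complete $z$ to have product $-1$.

By consistency, the path catches every coordinate. At least $k-1$ coordinates are not caught by their first query, so the path has at least $2k-1$ tests. By Lemma 3, a consistent tree that respects $P_k^{(h-k)}$ has depth at least $(h-k)+2k-1$. Any remaining attributes are taken to be constant. □

For $d\ge h$ the worst case is thus exactly $2h-1$.

## 5 At equal depth almost all advantage can be lost

In practice the depth is often fixed in advance, and the price must be paid in accuracy. Let the classes be $\pm1$. The *edge* of a tree is the average of class times prediction over the sample. An edge of $\varepsilon$ means an accuracy of $(1+\varepsilon)/2$.

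**Definition 3** Let $\gamma(h,d,t)$ be the largest number such that every two-class sample with $d$ attributes that has a consistent tree of depth at most $h$ also has a well-behaved tree of depth at most $h+t$ with edge at least $\gamma(h,d,t)$.

If a small loss is acceptable, half of the additional levels of Theorem 1 can be saved, but in general no more.

**Theorem 5** *For any tree $T$ of depth $h\ge1$ and any $t\ge0$, some well-behaved tree of depth at most $h+t$ has an error rate exceeding that of $T$ by at most $\Pr[\mathrm{Bin}(h-1,\frac12)>t]$. On the other hand, $\gamma(h,d,t)\le(2h+2t+1)/(3h)$ whenever $d\ge h$.*

**Proof** In each isolation of Theorem 1, first split off the larger of the two sets that flank the run. Follow a uniformly random example, and let $X$ count the isolations at which it enters the smaller set. Given its route so far, each such event has probability at most $1/2$, and there are at most $h-1$ of them. So $X$ is stochastically dominated by $\mathrm{Bin}(h-1,\frac12)$. Since forks lie on levels at most $h-1$, the example reaches a leaf within $h+X$ tests. Truncating the tree at depth $h+t$ proves the first claim.

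Next take a tree of queries of depth at most $H=h+t$ for $P_h$, and a uniformly random negative example. Let its path query $Q$ distinct coordinates and catch $K$ of them, $K_1$ of these by their first query.

Each of the first $h-1$ coordinates queried is uniform given the earlier ones. Hence $\mathbb EK_1\le(\mathbb EQ+1)/2$. Also $K-K_1\le H-Q$ and $K\le Q$. Together these give
$$\mathbb EK\le H-\tfrac12\mathbb EQ+\tfrac12\le H-\tfrac12\mathbb EK+\tfrac12,$$
so $\mathbb EK\le(2H+1)/3$. A negative example and a partner that is not separated from it cancel in the edge. The edge is therefore at most $\mathbb EK/h$. □

For $d\ge h$ and $t=\lfloor\alpha h\rfloor$, the edge $\gamma$ thus tends to 1 as $h$ grows if $\alpha>1/2$, and stays away from 1 if $\alpha<1/2$. Our main result covers the whole range of the parameters. Write $m=\min(h,d)$. By Theorem 4, only $t<m$ is of interest.

**Theorem 6** *For $0\le t<m$, with absolute constants,*
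$$\gamma(h,d,t)=\Theta\!\left(\frac1{\log\frac{2m}{t+1}}\right).$$
*More precisely, put $\tau=t+1$. Then $\gamma\ge1/(3+2\lceil\log_2(m/\tau)\rceil)$, and if $m>2\tau$, then $\gamma\le56/\ln(m/(2\tau))$.*

The logarithm arises because the levels can be secured in intervals of geometrically decreasing length, one interval per tree. The hard part is to show that no tree does essentially better.

**Proof of the lower bound on $\gamma$** Let $T$ be consistent and of depth at most $h$, and put $H=h+t$. Let $\rho$ be the fraction of examples displaced in $T^0$ on levels $1,\dots,h-1$. Use $T^0$ on those levels and shift as in Theorem 1 on level $h$. This gives a well-behaved tree of depth at most $h$ with edge at least $1-2\rho$.

Let $r=1+\lceil\log_2(m/\tau)\rceil$. Put $b_0=0$ and $b_j=H-\lceil m/2^{j-1}\rceil$ for $1\le j\le r$. Then $b_r\ge h-1$, so the intervals $(b_{j-1},b_j]$, cut off at $h-1$, cover the levels $1,\dots,h-1$.

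Each interval can be secured within depth $H$. For $j>1$ this follows from Lemma 2(2), because $2b_j-b_{j-1}\le H$. For $j=1$ use Lemma 2(1) if $m=d$. If $m=h$, use Lemma 2(2), since then $2b_1=2t\le H$.

One of these $r$ trees sends at least a fraction $\rho/r$ of the sample to pure leaves. With majority labels in all leaves, its edge is at least $\rho/r$. Finally, $\max(1-2\rho,\rho/r)\ge1/(2r+1)$. □

The matching construction combines parity with an addressing function. Both are standard examples in decision tree complexity [1]. The address is a syndrome of the Hamming code. The use of linear codes to keep a value unpredictable as long as some input bits are unknown goes back to work on resilient functions [2].

Fix $n\ge1$, and let $k=n\tau$. We speak of *stages* $1,\dots,k$. Let $V=\mathbb F_2^{\,b}$, where $n<2^b\le2n$. Assign to stage $j$ the nonzero vector $v_j\in V$ given by the binary expansion of $\lceil j/\tau\rceil$. For $z\in\{\pm1\}^k$, the *address* of stage $i$ is
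$$a_i(z)=\sum_{j<i,\ z_j=1}v_j .$$

There is an attribute $(j,a)$ for each stage $j$ and each $a\in V$, at most $2n^2\tau$ in all. In the *plain vector* $x(z)$, every attribute of stage $j$ has the value $2z_j$. The example $(z,i)$ has class $c_i=(-1)^i$. It agrees with $x(z)$, except that its *special attribute* $(i,a_i(z))$ has the value $c_i\prod_{j\ne i}z_j$.

The sample $L$ contains all examples $(z,i)$, with relative frequencies $2^{-k}\mu_i$, where
$$\mu_i=\frac1{Z\,(k-i+\tau)},\qquad Z=\sum_{l=\tau}^{k+\tau-1}\frac1l\ \ge\ \ln(n+1).$$
The frequencies are rational, so $L$ can be realized as a finite multiset. It is four-valued, because an attribute of stage $i$ takes the values $\pm1$ only in class $c_i$.

The sample has a consistent tree of depth $k$. Having seen the signs $w_1,\dots,w_{j-1}$, this tree tests the sign $w_j$ of the attribute $(j,a_j(w))$. In the end it predicts $\prod_jw_j$. On $(z,i)$ it sees $w_j=z_j$ for $j\ne i$ and reads the special attribute at stage $i$, so it predicts $c_i$.

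**Lemma 4** *For any integer $e\ge0$, a tree of queries of depth at most $k+t+e$ has edge at most $(12+8e)/Z$ on $L$.*

**Proof** Let $z$ be uniform. Write $g(z)$ for the prediction on $x(z)$ and $g_i(z)$ for the prediction on $(z,i)$. The edge is $\sum_i\mu_ic_i\,\mathbb Eg_i$. By "the path" we mean the path of $x(z)$. On it, every query of stage $j$ is answered by $z_j$, and we say that it *reads* stage $j$.

Condition on the path reaching a given node, and suppose that $u$ of the stages before $i$ have not been read above that node. The bits of these stages are independent and uniform. At least $u/\tau$ of their vectors $v_j$ are distinct, and all are nonzero. Hence $a_i(z)$ is uniform on a coset with at least $1+u/\tau$ elements, and for every $a$,
$$\Pr[a_i(z)=a\mid\text{node}]\le\frac{\tau}{\tau+u}.\tag{1}$$

*Comparing examples with plain vectors.* Let $F_i$ be the event that the path has a query of stage $i$ and that the first one is to the attribute $(i,a_i(z))$. On $F_i$ let $\sigma_i$ be the sign of that query, and put $\xi_i=\sigma_iz_i$. Off $F_i$ put $\xi_i=0$. Flipping $z_i$ changes neither $F_i$ nor $\sigma_i$.

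Let $E_i$ be the event that the path has at least two queries of stage $i$, at least one of them to $(i,a_i(z))$. We claim that
$$\bigl|\mathbb Eg_i-\mathbb E[(1+\xi_i)g]\bigr|\le4\Pr[E_i].\tag{2}$$

Group the sign vectors into couples $z,z'$ that differ only at $i$. Suppose that neither member of a couple is in $E_i$.

* If $F_i$ fails, then neither path queries the special attribute. So $g_i=g$ and $\xi_i=0$ on both members.
* If $F_i$ holds, let $z$ be the member with $z_i=\sigma_i$. Its path has just one query of stage $i$, and both $(z,i)$ and $(z',i)$ answer it by $\sigma_i$. So $g_i(z)=g_i(z')=g(z)$, while $1+\xi_i$ is 2 at $z$ and 0 at $z'$.

In both cases $g_i$ and $(1+\xi_i)g$ have the same average over the couple. The remaining couples have total probability at most $2\Pr[E_i]$, and on each of them both averages lie in $[-1,1]$. This proves (2).

Put $M=\sum_i\mu_ic_i\xi_i$. By (2), the edge is at most
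$$\Bigl|\sum_i\mu_ic_i\Bigr|+\mathbb E|M|+4\sum_i\mu_i\Pr[E_i].\tag{3}$$
The $\mu_i$ increase and the $c_i$ alternate, so the first term is at most $\mu_k\le1/Z$.

*First queries.* For $i<j$, let $G_{ij}$ be the event that $F_j$ holds and stage $i$ is still unread when stage $j$ is first queried. Flipping $z_j$ maps $F_j\setminus G_{ij}$ to itself, and there it preserves $\xi_i$ and reverses $\xi_j$. Hence $|\mathbb E\xi_i\xi_j|\le\Pr[G_{ij}]$.

Applying (1) at the node where stage $j$ is first queried gives
$$\sum_{i<j}\Pr[G_{ij}]\le\sup_{u\ge0}\frac{u\tau}{\tau+u}=\tau.$$
Since $\mu_i\le\mu_j$ for $i<j$, and $\sum_{l\ge\tau}l^{-2}\le2/\tau$, we obtain
$$\mathbb EM^2\le(1+2\tau)\sum_j\mu_j^2\le\frac{6}{Z^2}.$$
Thus the second term of (3) is at most $3/Z$.

*Repeated queries.* Condition on the leaf at which the path ends. Let $q_i$ be the number of queries of stage $i$ on the path, and let $u_i$ be the number of stages before $i$ that it never reads. Let $W=\sum_i\max(q_i-1,0)$ count the repeated queries.

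If $q_i\le1$, then $E_i$ does not occur. If $q_i\ge2$, then (1) gives
$$\Pr[E_i\mid\text{leaf}]\le2(q_i-1)\frac\tau{\tau+u_i}.$$
In the latter case the path reads $i-u_i$ of the first $i$ stages and has $W$ repeated queries besides. Hence $W+i-u_i\le k+t+e$, and
$$W\le(1+e)(k-i+\tau+u_i)\le(1+e)(k-i+\tau)\frac{\tau+u_i}{\tau}.$$
It follows that
$$\mu_i\Pr[E_i\mid\text{leaf}]\le\frac{2(1+e)}{Z}\cdot\frac{q_i-1}{W}.$$
The sum over $i$ is at most $2(1+e)/Z$ for every leaf. So the third term of (3) is at most $8(1+e)/Z$, and the lemma follows. □

**Proof of the upper bound on $\gamma$** Let $m>2\tau$ and $n=\lfloor\sqrt{m/(2\tau)}\rfloor\ge1$. Then $k\le h$, and $L$ has at most $d$ attributes. The sample $L^{(h-k)}$ has a consistent tree of depth $h$.

Apply Lemma 3, with $q=k+t$, to a well-behaved tree of depth at most $h+t$. By Lemma 4, its edge on copy $j$ is at most $(12+8e_j)/Z$. The average over the copies is at most $28/Z$, and $Z\ge\ln(n+1)\ge\frac12\ln(m/(2\tau))$. □

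The samples used for Theorems 2, 4, 5, and 6 have repeated values, but this is inessential. Take $N$ layers, each a copy of the integer-valued sample $S$. In layer $l=0,\dots,N-1$, add $(l+i/(|S|+1))/(2N)$ to every coordinate of the $i$th example. The values of each attribute are now distinct. The reference tree stays consistent if each threshold $\theta$ is moved to $\lfloor\theta\rfloor+3/4$, and each pure block of $S$ stays within one block.

A threshold divides a bin of $S$ in at most one layer. Hence a well-behaved tree with $J$ tests acts on all but $J$ layers as a tree that respects $S$. For large $N$, the bounds on size and depth persist exactly, and those on the edge persist up to an arbitrarily small additive term.

## 6 Conclusion and future work

Cutting inside a sequence of examples of one class is sometimes useful, and how useful depends on which resource is scarce. If leaves are counted, well-behavedness costs a factor of $3/2$ for classification error and 2 for entropy or the gini index, in any dimension from two upwards. If the depth of a binary tree is fixed, it can cost nearly the whole advantage over guessing. This requires both the depth and the number of attributes to be large.

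The loss in depth is peculiar to binary splitting. An isolation is a single three-way split at boundary points. Thus, by the proof of Theorem 1, any binary tree is dominated by a tree of no greater depth that uses such splits. A learner that keeps to boundary points has a reason to allow multisplits that does not depend on its evaluation function.

Several questions remain. Theorem 4 leaves a gap of one level when $d<h$. The constants in Theorem 6 are far apart, and at practical depths Theorem 5 gives the better upper bound. We have not determined the accuracy that can be guaranteed when the number of leaves is held fixed. Finally, all our results concern the worst case on the training sample, and the price on natural data distributions is open.
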